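\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\sloppy
\title{Compressive Classification of Arbitrary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the error of the Maximum-A-Posteriori (MAP) classifier from noisy random projections when the class distributions are arbitrary. The true error probability, averaged over the measurement matrix, is shown to equal a geometric covering cost up to logarithmic factors, for any number of classes. This gives the diversity order in closed form for classes on subspaces, manifolds, semialgebraic sets and regular fractals: it is the smaller of the diversity order without compression and half the excess of the number of measurements over an effective dimension. For smooth semialgebraic classes that meet the same conditions, we also determine the diversity order of almost every individual matrix. The theorem of Reboredo, Renna, Calderbank and Rodrigues, which concerns an upper bound on the error for Gaussian classes, is thereby extended to the true error and to non-Gaussian sources.
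\end{abstract}

\section{Introduction}

A sensor that only has to name the class of a signal can often use far fewer measurements than the signal has coordinates. When the measurements are random projections, as in compressed sensing, two questions arise. How quickly do errors disappear as the noise is reduced? How many projections are needed before compression stops affecting this rate?

Reboredo, Renna, Calderbank and Rodrigues~\cite{RRCR} studied these questions for Gaussian classes with low-rank covariances. Their main theorem shows that, for two zero-mean classes and noise variance $\sigma^2\to0$, the Bhattacharyya upper bound on the error decays as $(\sigma^2)^{d_B}$, with diversity order
\begin{equation}\label{eq:old}
d_B=\frac12\Big(r_{12}-\frac{r_1+r_2}{2}\Big).
\end{equation}
Here $r_1$, $r_2$ and $r_{12}$ are the ranks of the two projected covariances and of their sum. Later work treats designed measurements~\cite{RRCR14,RRCR16}, side information~\cite{Renna}, principal angles~\cite{Huang} and growing families of random subspaces~\cite{Nokleby}. All of it keeps the Gaussian model. Covariance ranks, however, say little about classes that are curved or fractal, as Section~\ref{sec:ex} shows.

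Outside the Gaussian model there are sufficient conditions for a random projection to preserve a manifold~\cite{BW} or to keep convex sets apart~\cite{BMR}. The closest work on decay rates comes from time-series prediction. Schroer, Sauer, Ott and Yorke~\cite{SSOY} conjectured that, when $M$ delay coordinates of a $\rho$-dimensional attractor create self-intersections, prediction at resolution $\varepsilon$ fails with probability of order $\varepsilon^{M-\rho}$. Bara\'nski, Gutman and \'Spiewak~\cite{BGS} proved the upper bound, with the box dimension and an arbitrarily small loss in the exponent. We know of no earlier matching bounds on the compressive classification error for general sources.

In this paper we remove the Gaussian assumption and analyze the true error probability. Our main result (Theorems~\ref{th:main} and~\ref{th:multi}) bounds the average error of any source above and below by one geometric quantity. For a wide family of sources we evaluate the resulting diversity order (Theorem~\ref{th:formula}) as
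\[
\min\Big\{d_{id},\ \tfrac12(M-\kappa)^+\Big\},
\]
where $M$ is the number of measurements, $d_{id}$ is the diversity order without compression and $\kappa$ is an explicit dimension. Theorem~\ref{th:as} gives the counterpart for a fixed random matrix, which is the setting of~\cite{RRCR}.

Several tools are borrowed. Covering and energy estimates for projections go back to Frostman, Kaufman and Mattila~\cite{Mattila,Kaufman}. Matchings between classes are used to bound adversarial risk in~\cite{BCM}, and linear programs with subset constraints at each vertex are used for matchings with independent random edges in~\cite{GKS}. Our converse combines these ideas for the strongly dependent edges produced by a single random matrix. For non-smooth classes, the converse of Theorem~\ref{th:formula} also uses a radial projection theorem of Ren~\cite{Ren}, which builds on~\cite{SW,OSW}.

Vectors and matrices are set in boldface. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $a^+=\max\{a,0\}$, and $X^t$ for the closed $t$-neighborhood of a set $X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the noise level or the scale. A $k$-plane is a $k$-dimensional affine subspace. The proofs are in the Appendices.

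\section{The Classification Problem for General Sources}

The measurement model is
\begin{equation}\label{eq:model}
\y=\Ph\x+\mathbf n,
\end{equation}
where $\Ph\in\R^{M\times N}$ has independent $\mathcal N(0,1)$ entries, $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\I)$, and the source, the matrix and the noise are independent. The signal $\x\in\R^N$ belongs to one of $L\ge2$ classes. Class $i$ is described by the nonzero Borel measure
\[
\nu_i(A)=\Pr(\text{the class is $i$ and }\x\in A),
\]
whose support we call $X_i$.

The classifier knows $\Ph$, $\sigma$ and the $\nu_i$. Let $p_i(\y)$ be the density of $\y$ under class $i$, multiplied by the prior of that class. The MAP classifier has error probability
\begin{equation}\label{eq:bayes}
P_{err}(\Ph,\sigma)=\int\Big(\sum_ip_i(\y)-\max_ip_i(\y)\Big)d\y,
\end{equation}
which is $\int\min\{p_1,p_2\}$ when $L=2$. We also consider the average error $P_{av}(\sigma)=\E P_{err}(\Ph,\sigma)$ and the error without compression $P_{id}(\sigma)=P_{err}(\I_N,\sigma)$. The diversity order of a function $P$ is
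\begin{equation}\label{eq:div}
\liminf_{\sigma\to0}\frac{\log P(\sigma)}{\log\sigma^2}\in[0,\infty],
\end{equation}
and we write $d(\Ph)$, $d_{av}$ and $d_{id}$ for those of $P_{err}(\Ph,\cdot)$, $P_{av}$ and $P_{id}$. Averaging over the matrix is the usual convention for fading channels~\cite{ZT}. For every source (Lemma~\ref{lem:basic}),
\begin{equation}\label{eq:sandwich}
d_{av}\le d(\Ph)\le d_{id}\quad\text{with probability 1}.
\end{equation}

The following notions take the place of ranks.

\begin{itemize}
\item For a unit vector $\bu$ and $0<\theta<1$, the \emph{cone} of aperture $\theta$ at resolution $\sigma$ is
\[
K_\sigma(\bu,\theta)=\Big\{\ba:\ |\ba|\ge\frac\sigma\theta,\ \Big|\frac{\ba}{|\ba|}-\bu\Big|\le\theta\Big\}.
\]
The cone of aperture $1$ is all of $\R^N$.

\item A \emph{screen} partitions each $X_i$ into countably many Borel \emph{cells} and gives each cell a countable, possibly empty, family of cones. Whenever $\x$ and $\x'$ lie in cells $v$ and $w$ of different classes, either $\x'-\x$ must lie in a cone of $v$, or $\x-\x'$ must lie in a cone of $w$.

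\item A cell $v$ of class $i$ has mass $m_v=\nu_i(v)$. With $\theta_K$ the aperture of the cone $K$, the \emph{screening cost} of the source is
\begin{equation}\label{eq:G}
G_M(\sigma)=\inf_{\text{screens}}\ \sum_v m_v\sum_{K\text{ of }v}\theta_K^{\,M}.
\end{equation}
\end{itemize}

Thus, of any two signals from different classes, one must cover the other, and each signal pays for the apparent size of what it covers. Giving every cell the cone $\R^N$ shows that $G_M\le1$. The cost depends only on the source, on $M$ and on the length $\sigma$.

\section{The Case of Two Classes}

We begin with unrestricted classes and then add structure to obtain closed forms.

\subsection{Arbitrary Classes}

The first theorem says that the screening cost determines the average error at every noise level.

\begin{theorem}\label{th:main}
Consider the model \eqref{eq:model} with two arbitrary classes. There are $c_1,c_2>0$, depending only on $M$ and $N$, such that for all $\sigma,R>0$,
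\begin{align}
P_{av}(\sigma)&\le c_2\,G_M(\sigma)\Big(\log\frac{e}{G_M(\sigma)}\Big)^{M/2},\label{eq:up}\\
P_{av}(\sigma)&\ge c_1\,\frac{G_M(\sigma)-\Pr(|\x|>R)}{\log(2+R/\sigma)}.\label{eq:low}
\end{align}
If $\E|\x|^\eta<\infty$ for some $\eta>0$, then as $\sigma\to0$,
\begin{equation}\label{eq:both}
\frac{G_M(\sigma)}{\log(1/\sigma)}\lesssim P_{av}(\sigma)\lesssim G_M(\sigma)\log^{M/2}(1/\sigma).
\end{equation}
In particular, $d_{av}$ is the diversity order of $G_M$.
\end{theorem}

The two bounds have an operational reading:
\begin{itemize}
\item A cone of aperture $\theta$ comes close to the kernel of $\Ph$ with probability about $\theta^M$. A classifier can give up on the cells for which this happens, and the remaining signals of different classes are then well separated.
\item The choice of which signal in a pair to give up is made before $\Ph$ is drawn. By \eqref{eq:low}, the MAP classifier, which adapts fully to $\Ph$, gains at most logarithmic factors.
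\end{itemize}

\subsection{Classes of a Given Dimension}

We write $\dim_AX\le\rho$ (Assouad dimension) if for each $s>\rho$ there is a constant $A$ such that, for all $t\ge t'>0$, the part of $X$ in any ball of radius $t$ can be covered by $A(t/t')^s$ balls of radius $t'$. We say that the pair of classes \emph{has dimension} $\rho\ge0$ if, after relabeling if necessary:
\begin{itemize}
\item[(A)] both $\nu_i$ vanish on Borel sets of Hausdorff dimension less than $\rho$;
\item[(B)] $\dim_AX_1\le\rho$;
\item[(C)] either $\dim_AX_2\le\rho$, or $\nu_2(X_1^t)\lesssim P_{id}(t)$ as $t\to0$.
\end{itemize}
The second option in (C) says that, without compression, little is lost by assigning a whole neighborhood of $X_1$ to class 1. Under that option $d_{id}$ is the diversity order of $t\mapsto\nu_2(X_1^t)$. Appendix~\ref{app:basic} proves this and verifies the conditions in the following cases:
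\begin{itemize}
\item Any two densities on semialgebraic sets of the same dimension $\rho$. This includes the outputs of polynomial maps or ReLU networks whose Jacobians have rank $\rho$ almost everywhere, for any input density.
\item Any two \emph{regular} classes of dimensions $\rho=\rho_1\le\rho_2$. This means that $X_i$ is compact and that balls of radius $t\le1$ centered on $X_i$ have $\nu_i$-measure $\asymp t^{\rho_i}$. Examples are uniform measures on compact manifolds and on Cantor sets.
\item Any two Gaussians, with $\rho$ the smaller covariance rank.
\end{itemize}

The next theorem separates the effect of compression from the overlap that is already present in the source.

\begin{theorem}\label{th:formula}
Consider the model \eqref{eq:model} with a pair of classes of dimension $\rho$. Let $n\ge1$ be the dimension of the affine hull of $X_1\cup X_2$, and let $\kappa=\min\{\rho,n-1\}$. Then
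\begin{equation}\label{eq:formula}
d_{av}=\min\Big\{d_{id},\ \tfrac12(M-\kappa)^+\Big\}.
\end{equation}
If the lower limit defining $d_{id}$ is a limit, so is the one defining $d_{av}$.
\end{theorem}

Three regimes follow:
\begin{itemize}
\item If $M\le\kappa$, the average diversity order is zero.
\item If $\kappa<M<\kappa+2d_{id}$, it grows with slope $1/2$ in $M$, whatever the shape of the classes.
\item If $M\ge\kappa+2d_{id}$, compression costs no diversity. By \eqref{eq:sandwich}, $d(\Ph)=d_{id}$ then holds for almost every matrix, with no smoothness assumption.
\end{itemize}

\subsection{Smooth Classes and a Fixed Matrix}

Call class $i$ \emph{smooth} of dimension $\rho_i$ if $\nu_i$ has a density, locally bounded away from zero, on a $C^\infty$ embedded submanifold $V_i\subset\R^N$ of that dimension. The manifold need not be closed, bounded or connected. The set of matrices that create a collision is
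\[
\mathcal E=\{\Ph:\ \Ph\x_1=\Ph\x_2\text{ for some }\x_i\in V_i,\ \x_1\ne\x_2\}.
\]

\begin{theorem}\label{th:as}
Consider the model \eqref{eq:model} with two smooth classes of dimensions $\rho=\rho_1\le\rho_2$ that satisfy (B) and (C).
\begin{itemize}
\item For almost every $\Ph\in\mathcal E$,
\begin{equation}\label{eq:as}
d(\Ph)=\min\Big\{d_{id},\ \tfrac12(M-\rho)^+\Big\}.
\end{equation}
\item If $V_1$ and $V_2$ are semialgebraic, then $d(\Ph)=d_{id}$ for almost every $\Ph\notin\mathcal E$.
\end{itemize}
\end{theorem}

To compare with~\cite{RRCR}, take Gaussian classes with covariance ranks $r_{\Sg_1}\le r_{\Sg_2}$, and let $r_{\Sg_{12}}$ be the rank of the sum of the covariances.
\begin{itemize}
\item If the supports meet, as they do for zero means, then $d_{id}=(r_{\Sg_{12}}-r_{\Sg_1})/2$. The event $\mathcal E$ has probability 1 if $M<r_{\Sg_{12}}$ and probability 0 otherwise. Hence, almost surely,
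\[
d(\Ph)=\frac{(\min\{M,r_{\Sg_{12}}\}-r_{\Sg_1})^+}{2}=d_B+\frac{r_2-r_1}4.
\]
So \eqref{eq:old} is the true order precisely when $r_1=r_2$.
\item If the supports are disjoint, then $d_{id}=\infty$, and $\mathcal E$ is null precisely when $M>r_{\Sg_{12}}$. This recovers the infinite diversity order of~\cite[Theorem~3]{RRCR}. The average order stays finite, at $(M-r_{\Sg_1})^+/2$.
\end{itemize}

\section{The Case of Multiple Classes}

Screens are defined for any number of classes, and Theorem~\ref{th:main} extends without the loss that a union bound would cause.

\begin{theorem}\label{th:multi}
Consider the model \eqref{eq:model} with $L\ge2$ arbitrary classes. Then Theorem~\ref{th:main} holds with constants $c_1,c_2$ that do not depend on $L$. Each of $d(\Ph)$, $d_{av}$ and $d_{id}$ is the minimum of its values over pairs of classes. If every pair $(i,j)$ satisfies the hypotheses of Theorem~\ref{th:formula}, with parameter $\kappa_{ij}$, then
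\begin{equation}
d_{av}=\min\Big\{d_{id},\ \tfrac12\big(M-\max_{i<j}\kappa_{ij}\big)^+\Big\}.
\end{equation}
\end{theorem}

For regular classes of dimensions at most $N-1$, any two of which affinely span $\R^N$, the penalty $\max\kappa_{ij}$ is the \emph{second} largest class dimension.

\section{Examples}\label{sec:ex}

\emph{Tangent curves.} Let $z$ be uniform on $(-1,1)$, and let the classes be $(z,0,0)$ and $(z,z^k,z^{k+1})$, with $k\ge2$. They are regular of dimension 1, and $\nu_2(X_1^t)\asymp t^{1/k}$. Thus $d(\Ph)=1/(2k)$ almost surely for every $M\ge2$. The covariance ranks are the same for all $k$.

\emph{Cantor dust.} Let $F$ be the middle-thirds Cantor set, and take the natural measures on $F^3$ and on a disjoint translate. Both covariances have full rank, so a Gaussian model predicts an error floor at $M=2$. Theorem~\ref{th:formula} gives $d_{av}=1-\frac32\log_32>0$.

\emph{Skew segments.} Take uniform measures on two skew segments in $\R^3$, with $M=2$. The difference set $V_1-V_2$ is a parallelogram in a plane that misses the origin, so $0<\Pr(\mathcal E)<1$. Hence $d(\Ph)$ takes each of the values $1/2$ and $\infty$ with positive probability, while $d_{av}=1/2$. No deterministic formula for $d(\Ph)$ can therefore cover all sources.

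\emph{Condition (C) cannot be dropped.} Let $N=3$ and $M=2$. Class 1 is uniform on the vertical segment $\{(0,0,z):|z|<1\}$. Class 2 has density proportional to $|\x|^{-3/2}$ on the horizontal unit disc. Conditions (A) and (B) hold with $\rho=1$. Giving up the class 1 signals near the origin shows that $d_{id}\ge1/2$, so \eqref{eq:formula} would give $1/2$. The true value is $1/3$.

To see this, put $t=\sigma^{2/3}$. For almost every $\Ph$, both $p_1$ and $p_2$ are $\gtrsim1/\sigma$ on a $\sigma\times t$ rectangle along the projected segment at the origin, so $P_{err}\gtrsim t$. Conversely, give the cone $\R^3$ to the class 1 signals with $|z|<t$, and let class 2 cover the others. For a class 2 cell of size $\sigma$, the part of the segment at distance about $\ell$ needs $O(\ell/\sigma)$ cones of aperture $O(\sigma/\ell)$. Summing over dyadic $\ell$, a cell at distance $u$ from the origin pays $O(\sigma/\max\{u,t\})$. Thus $G_2(\sigma)\lesssim t+\sigma t^{-1/2}\asymp t$, and Theorem~\ref{th:main} and \eqref{eq:sandwich} give $d_{av}=d(\Ph)=1/3$.

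\emph{The logarithm in \eqref{eq:up} is needed.} Let class 1 be the point $\mathbf 0$ and class 2 be $\mathcal N(\mathbf 0,\I_N)$, with $N>M$. One cone of aperture $O(\min\{1,\sigma/|\x|\})$ for each small class 2 cell gives $G_M\lesssim\sigma^M$. If the singular values of $\Ph$ lie in $[1,2]$, then $p_1,p_2\gtrsim1$ on the ball $|\y|^2\le2M\sigma^2\log(1/\sigma)$. Hence $P_{av}\asymp\sigma^M\log^{M/2}(1/\sigma)$. In particular, the true error need not have a positive measurement gain in the sense of~\cite{RRCR}.

\section{Conclusion}

The average error of compressive classification is governed, for every source with a finite moment of some positive order, by the cost of covering the differences between classes with cones. For classes of a given dimension, compression caps the diversity order at $(M-\kappa)^+/2$ and has no other effect on it. The rank formulas for Gaussian mixtures are the flat case of this law.

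We have not determined leading constants, nor whether the logarithm in \eqref{eq:low} is necessary. The almost-sure diversity order of fractal classes below the threshold $\kappa+2d_{id}$ also remains open.

\appendices

\section{Basic Estimates}\label{app:basic}

We allow measures $\nu_i$ of total mass less than one; both $P_{err}$ and $G_M$ scale linearly with the mass. In a grid of half-open cubes, $Q\sim Q'$ means that the two cubes are equal or that their closures touch.

\begin{lemma}\label{lem:basic}
(a) $P_{err}(\Ph,\sigma)$ is nondecreasing in $\sigma$ and in each $\nu_i$.

(b) $P_{err}(\Ph,\sigma)\ge P_{id}(\sigma/\|\Ph\|)$, and \eqref{eq:sandwich} holds.

(c) Suppose that $|\Ph(\x-\x')|\ge2\lambda\sigma$ whenever $\x\in A_i$, $\x'\in A_j$ and $i\ne j$, for Borel sets $A_i$. Then
\[
P_{err}(\Ph,\sigma)\le\sum_i\nu_i(\R^N\setminus A_i)+2^{M/2}e^{-\lambda^2/4}.
\]

(d) For two classes and a grid of side $t$,
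\[
\sum_{Q\sim Q'}\min\{\nu_1(Q),\nu_2(Q')\}\lesssim P_{id}(t).
\]
\end{lemma}

\begin{IEEEproof}
(a) A classifier can add noise itself, and the error of a fixed classifier increases with each $\nu_i$.

(b) Apply $\Ph$ to an uncompressed observation with noise level $\sigma/\|\Ph\|$, and add Gaussian noise of covariance $\sigma^2(\I-\Ph\Ph^T/\|\Ph\|^2)$. This simulates \eqref{eq:model}, which proves the inequality and $d(\Ph)\le d_{id}$. If $\beta<2d_{av}$, then $\sum_j2^{j\beta}P_{err}(\Ph,2^{-j})$ has finite mean, so it is almost surely finite. With (a), this gives $2d(\Ph)\ge\beta$.

(c) The open $\lambda\sigma$-neighborhoods of the sets $\Ph A_i$ are disjoint. Use them as decision regions, and apply Markov's inequality with $\E e^{|\mathbf n|^2/(4\sigma^2)}=2^{M/2}$.

(d) Take $\Ph=\I$ and noise level $t$. If $Q\sim Q'$, then on $Q$ we have $p_1\gtrsim t^{-N}\nu_1(Q)$ and $p_2\gtrsim t^{-N}\nu_2(Q')$. Integrate $\min\{p_1,p_2\}$ over $Q$ and sum. Each $Q$ occurs in $3^N$ pairs.
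\end{IEEEproof}

Apply (c) with $\Ph=\I$, $A_1=X_1$, $A_2=\R^N\setminus X_1^{2\lambda\sigma}$ and $\lambda=\log(1/\sigma)$. This shows that $d_{id}$ is at least the diversity order of $\nu_2(X_1^t)$. The second option in (C) gives the reverse inequality. We now check the three families listed before Theorem~\ref{th:formula}.

\emph{Semialgebraic classes.} A semialgebraic set of dimension $\rho$ has $\dim_A\le\rho$~\cite[Ch.~5]{YC}. A measure with a density with respect to $\rho$-dimensional Hausdorff measure satisfies (A). A semialgebraic map of rank $\rho$ almost everywhere is, off a closed null semialgebraic set, locally a submersion onto a $\rho$-manifold. So its output has such a density on a semialgebraic set of dimension $\rho$.

\emph{Regular classes.} The upper bound on the measure of balls gives (A), and a packing argument gives (B). Take $\Ph=\I$ and noise level $t\le1$. On a grid cube $Q$ of side $t$ that meets $X_1^t$, we have $p_1\gtrsim t^{\rho_1-N}\gtrsim t^{-N}\nu_2(Q)$ and $p_2\gtrsim t^{-N}\nu_2(Q)$. Summing over these cubes gives $P_{id}(t)\gtrsim\nu_2(X_1^t)$.

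\emph{Gaussian classes.} The supports are affine subspaces, so (A) and (B) hold. If they are disjoint, then $\nu_2(X_1^t)=0$ for small $t$, and $d_{id}=\infty$. Otherwise, the component of a class 2 signal orthogonal to $X_1$ is a nondegenerate Gaussian on a linear space of dimension $n-\rho$. Hence $\nu_2(X_1^t)\asymp t^{n-\rho}$, and the same estimate holds within the unit ball around a common point of the supports. The argument for regular classes applies in that ball. This proves (C) and $d_{id}=(n-\rho)/2$.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:multi}}

Let $L\ge2$ be arbitrary. In the first two subsections, all implied constants depend only on $M$ and $N$.

\subsection{The Upper Bound}

Fix a screen and $\lambda\ge1$. Say that $K_\sigma(\bu,\theta)$ is \emph{hit} if $\theta=1$ or
\[
|\Ph\bu|\le2\theta\big(2\lambda+\|\Ph(\I-\bu\bu^T)\|\big).
\]
The vector $\Ph\bu$ is standard Gaussian and independent of $\Ph(\I-\bu\bu^T)$. So the cone is hit with probability $\lesssim(\lambda\theta)^M$.

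Let $\ba$ lie in a cone that is not hit, and put $\be=\ba/|\ba|$. Then $\be^T\bu\ge1/2$ and $|(\I-\bu\bu^T)\be|\le\theta$. Therefore
\[
|\Ph\be|\ge\tfrac12|\Ph\bu|-\theta\|\Ph(\I-\bu\bu^T)\|>2\lambda\theta,
\]
and so $|\Ph\ba|>2\lambda\sigma$.

Let $A_i$ be the union of the cells of class $i$ none of whose cones is hit. By the screen property, Lemma~\ref{lem:basic}(c) applies. Taking expectations and then the infimum over screens gives
\[
P_{av}(\sigma)\lesssim\lambda^MG_M(\sigma)+e^{-\lambda^2/4}.
\]
Since $P_{av}>0$, this forces $G_M>0$. The choice $\lambda^2=4\log(e/G_M(\sigma))$ proves \eqref{eq:up}.

\subsection{The Lower Bound}

We solve a linear program that does not involve $\Ph$. Its tight constraints give a screen, and its solution gives, for each $\Ph$, a matching of signals that cannot be told apart.

\emph{Step 1: the linear program.} Split each set $X_i\cap\{|\x|\le R\}$ into finitely many Borel cells of diameter at most $\sigma$. The cells of positive mass are the vertices of a graph, in which two vertices are joined when their classes differ. Choose $\z_v\in v$ for each vertex. For an edge $vw$, let $\be_{vw}$ be the direction of $\z_w-\z_v$ (any unit vector if $\z_w=\z_v$), and let
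\[
k_{vw}=\big\lfloor\log_2\max\{1,|\z_w-\z_v|/\sigma\}\big\rfloor .
\]
Then $k_{vw}\le J:=\lfloor\log_2\max\{1,2R/\sigma\}\rfloor$.

Form a tree, ordered by inclusion, with root $(0,\R^N)$. Its other nodes are the pairs $(k,Q)$, where $1\le k\le J$ and $Q$ is a half-open dyadic cube of side $2^{-k}$ that meets the unit sphere. Let $\Gamma_v(k,Q)$ be the set of neighbors $w$ of $v$ with $k_{vw}\ge k$ and $\be_{vw}\in Q$.

Choose edge weights $\pi_{vw}=\pi_{wv}\ge0$ that maximize the total $S=\sum_{\text{edges}}\pi_{vw}$ subject to
\begin{equation}\label{eq:LP}
\sum_{w\in\Gamma_v(k,Q)}\pi_{vw}\le m_v2^{-kM}\quad\text{for all $v$ and }(k,Q).
\end{equation}
The feasible set is compact, so a maximizer exists.

\emph{Step 2: the tight constraints give a screen.} For each $v$, let $\mathcal T_v$ be the set of nodes at which \eqref{eq:LP} is tight and which have no tight proper ancestor. The sets $\Gamma_v(k,Q)$ with $(k,Q)\in\mathcal T_v$ are disjoint. Hence
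\begin{equation}\label{eq:tight}
\sum_vm_v\sum_{(k,Q)\in\mathcal T_v}2^{-kM}\le2S.
\end{equation}
Every edge occurs in a tight constraint, since otherwise its weight could be increased. The sets $\Gamma_v$ grow as we pass to ancestors. So every edge can be written as $vw$ with $w\in\Gamma_v(k,Q)$ for some $(k,Q)\in\mathcal T_v$.

For each $(k,Q)\in\mathcal T_v$, give $v$ the cone $K_\sigma(\bu,\theta)$, where $\bu\in Q$ is a unit vector and $\theta=\min\{1,(4+\sqrt N)2^{-k}\}$. We claim that this cone contains $\ba=\x'-\x$ whenever $\x\in v$, $\x'\in w$ and $w\in\Gamma_v(k,Q)$. We may assume $\theta<1$, so that $k\ge3$. We have $|\z_w-\z_v|\ge2^k\sigma$ and $|\ba-(\z_w-\z_v)|\le2\sigma$. Thus $|\ba|\ge2^{k-1}\sigma\ge\sigma/\theta$. The direction of $\ba$ is within $4\cdot2^{-k}$ of $\be_{vw}$, which is within $\sqrt N2^{-k}$ of $\bu$. This proves the claim.

Give the cone $\R^N$ to the null cells and to the cells $X_i\cap\{|\x|>R\}$. The result is a screen, so \eqref{eq:tight} yields
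\begin{equation}\label{eq:GS}
G_M(\sigma)\le2(4+\sqrt N)^MS+\Pr(|\x|>R).
\end{equation}

\emph{Step 3: collisions are weakly correlated.} Let $H_{vw}$ be the event $|\Ph(\z_w-\z_v)|\le\sigma$. Its probability is $q_{vw}\asymp2^{-k_{vw}M}$. Fix an edge $vw$. For any neighbor $w'$ of $v$, put
\[
\gamma_{w'}=\min_\pm|\be_{vw'}\pm\be_{vw}|,\qquad\delta_{w'}=\max\{\gamma_{w'},2^{-k_{vw'}}\}.
\]
We claim that
\begin{equation}\label{eq:pair}
\Pr(H_{vw}\cap H_{vw'})\lesssim q_{vw}\,q_{vw'}\,\delta_{w'}^{-M}.
\end{equation}
If $\delta_{w'}=2^{-k_{vw'}}$, bound the left side by $q_{vw}$. If $k_{vw}=0$ or $k_{vw'}=0$, one of the two events has probability $\gtrsim1$, and \eqref{eq:pair} follows because $\delta_{w'}\le\sqrt2$. In the remaining case, $\delta_{w'}=\gamma_{w'}>0$, and the two events imply $|\Ph\be_{vw}|\le2^{-k_{vw}}$ and $|\Ph\be_{vw'}|\le2^{-k_{vw'}}$. The joint density of these two vectors is at most
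\[
(2\pi)^{-M}\big(1-(\be_{vw}^T\be_{vw'})^2\big)^{-M/2}\lesssim\gamma_{w'}^{-M},
\]
because $1-|\be_{vw}^T\be_{vw'}|=\gamma_{w'}^2/2$. This proves \eqref{eq:pair}.

Define the random \emph{load} of a vertex by
\[
\Lambda_v=\frac1{m_v}\sum_{w'}\frac{\pi_{vw'}}{q_{vw'}}\mathbf 1_{H_{vw'}}.
\]
By \eqref{eq:pair}, $\E[\Lambda_v\mid H_{vw}]\lesssim m_v^{-1}\sum_{w'}\pi_{vw'}\delta_{w'}^{-M}$. The terms with $\delta_{w'}>1/2$ contribute at most $2^M$, by the constraint at the root. For $1\le j\le J$, the neighbors with $2^{-j-1}<\delta_{w'}\le2^{-j}$ have $k_{vw'}\ge j$ and a direction within $2^{-j}$ of $\pm\be_{vw}$. They lie in at most $2\cdot3^N$ sets $\Gamma_v(j,Q)$, so by \eqref{eq:LP} they contribute at most $2^{M+1}3^N$. Since $\delta_{w'}\ge2^{-J}$, these are all the terms. Consequently there is a number $T\asymp J+1$ such that
\begin{equation}\label{eq:load}
\E[\Lambda_v\mid H_{vw}]\le T/4
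\end{equation}
for every edge and each of its two endpoints.

\emph{Step 4: a random matching.} Call the edge $vw$ \emph{active} if $H_{vw}$ occurs, $\Lambda_v\le T$, $\Lambda_w\le T$ and $\|\Ph\|_F^2\le4MN$. Conditioning on $H_{vw}$ can only lower the mean of $|\Ph\be_{vw}|^2$, and it does not affect $\Ph$ on the orthogonal complement of $\be_{vw}$. So $\E[\|\Ph\|_F^2\mid H_{vw}]\le MN$. By \eqref{eq:load} and three uses of Markov's inequality, the edge is active with probability at least $q_{vw}/4$.

Put $f_{vw}=\pi_{vw}/(Tq_{vw})$ on active edges and $f_{vw}=0$ on the others. Then
\begin{equation}\label{eq:match}
\sum_wf_{vw}\le m_v\ \text{ for all }v,\qquad\E\sum_{\text{edges}}f_{vw}\ge\frac S{4T}.
\end{equation}

Fix $\Ph$, and let $\epsilon_v$ be the conditional error probability of the MAP classifier given the class and cell $v$. If $vw$ is active, then $|\Ph(\x-\x')|\le(1+4\sqrt{MN})\sigma$ for all $\x\in v$ and $\x'\in w$. The total variation distance between $\mathcal N(\Ph\x,\sigma^2\I)$ and $\mathcal N(\Ph\x',\sigma^2\I)$ is then bounded away from 1. The two classes differ, so $\epsilon_v+\epsilon_w\gtrsim1$. By \eqref{eq:match},
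\[
P_{err}\ge\sum_vm_v\epsilon_v\ge\sum_{\text{edges}}f_{vw}(\epsilon_v+\epsilon_w)\gtrsim\sum_{\text{edges}}f_{vw}.
\]
Hence $P_{av}\gtrsim S/(J+1)$. Together with \eqref{eq:GS}, this proves \eqref{eq:low}.

\subsection{The Remaining Statements}

For $\sigma\le1$, the event $\|\Ph\|\le\sigma$ has probability $\gtrsim\sigma^{MN}$. On it, $P_{err}\ge P_{id}(1)>0$ by Lemma~\ref{lem:basic}. Since \eqref{eq:up} implies $P_{av}\lesssim G_M^{1/2}$, we get $G_M\gtrsim\sigma^{2MN}$, and the upper bound in \eqref{eq:both} follows. For $R=\sigma^{-(2MN+1)/\eta}$, Markov's inequality gives $\Pr(|\x|>R)=o(G_M(\sigma))$. The lower bound then follows from \eqref{eq:low}.

Finally, the integrand in \eqref{eq:bayes} lies between the maximum and the sum of the functions $\min\{p_i,p_j\}$, $i<j$. So each diversity order is the minimum over pairs, and the last claim of Theorem~\ref{th:multi} follows from Theorem~\ref{th:formula}. \hfill\IEEEQED

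\section{Proof of Theorem~\ref{th:formula}}

\subsection{Construction of a Screen}

To prove that $d_{av}$ is at least the right side of \eqref{eq:formula}, we may assume $M>\kappa$ and $d_{id}>0$. Fix
\[
\kappa<s<M,\qquad0<\beta<\min\{2d_{id},M-s\}.
\]
Use nested grids of sides $t_j=2^j\sigma$, $j\ge0$. The cells are the intersections of the $X_i$ with the cubes of level $0$. Given $\x_1\in X_1$ and $\x_2\in X_2$, let $j$ be the first level at which their cubes satisfy $Q_1\sim Q_2$. If $j\ge1$, then $|\x_1-\x_2|\ge t_j/2$.

For each level $j$ and each pair $Q_1\sim Q_2$ with $Q_i\cap X_i\ne\emptyset$ for $i=1,2$, choose a \emph{paying} class. Under the first option in (C), it is the class with the smaller mass $\nu_i(Q_i)$. Under the second option it is class 2. In both cases the support of the other class has $\dim_A\le\rho$.

Sum the paying masses over the pairs of level $j$. In the first case the sum is $\lesssim P_{id}(t_j)$, by Lemma~\ref{lem:basic}(d). In the second it is at most $3^N\nu_2(X_1^{2\sqrt Nt_j})$. It never exceeds $3^N$. Since $\beta<2d_{id}$, the sum is $\lesssim t_j^\beta$ for all $j$.

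Suppose that class 2 pays; the other case is symmetric. If $j=0$, give its cell in $Q_2$ the cone $\R^N$. If $j\ge1$, each of its cells $v\subset Q_2$ has to cover
\[
D=\{\x_1-\x_2:\ \x_1\in X_1\cap Q_1,\ \x_2\in v,\ |\x_1-\x_2|\ge t_j/2\}.
\]
The directions of the vectors in $D$ lie in $O(2^{js})$ spherical caps of radius $2^{3-j}$. Indeed, if $\kappa=\rho$, then $D$ is covered by $O(2^{js})$ balls of radius $\sigma$, and each ball needs one cap. If $\kappa=n-1$, then $D$ lies in a linear space of dimension $n$, whose whole unit sphere needs only $O(2^{j(n-1)})$ caps. Thus $O(2^{js})$ cones of aperture $\min\{1,2^{3-j}\}$ cover $D$. Give them to $v$.

This defines a screen, and so
\[
G_M(\sigma)\lesssim\sum_{j\ge0}2^{-j(M-s)}(2^j\sigma)^\beta\lesssim\sigma^\beta .
\]
By \eqref{eq:up}, $2d_{av}\ge\beta$. Now let $s\downarrow\kappa$, and let $\beta$ increase to its upper limit.

\subsection{Thin Tubes}

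Call a measure \emph{$s$-Frostman} if all balls of radius $t$ have measure $\lesssim t^s$. We use the following case of Ren's theorem~\cite[Theorem~1.13]{Ren}, obtained by taking $\varepsilon=1$ there and assuming that no plate is concentrated.

\emph{Let $1\le k\le N-1$ be an integer and let $k-1<s<s'\le k$. Let $\alpha_1,\alpha_2$ be $s'$-Frostman measures of mass at most one, whose supports lie in the unit ball at distance comparable to one. There are constants $A$ and $b_0$ with the following property. Suppose that $b\ge b_0$, that $0<t_0\le1$, and that $(\alpha_1+\alpha_2)(\Pi^{t_0})<1/b$ for every $k$-plane $\Pi$. Then there is a set $B$ with $(\alpha_1\times\alpha_2)(B)\le A/b$ such that
\[
\alpha_2\{\x_2\in\ell^t:(\x_1,\x_2)\notin B\}\lesssim t^s
\]
for all $\x_1\in\operatorname{supp}\alpha_1$, all lines $\ell\ni\x_1$ and all $t>0$. The last implied constant may depend on $b$ and $t_0$.}

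The property in the next lemma is called having thin tubes in~\cite{SW,OSW}.

\begin{lemma}\label{lem:tubes}
Assume (A), and let $s=0$ or $0<s<\kappa$. There are compactly supported measures $\alpha_i\le\nu_i$ and a Borel set $W\subset\operatorname{supp}\alpha_1\times\operatorname{supp}\alpha_2$ with $(\alpha_1\times\alpha_2)(W)>0$ such that
\begin{equation}\label{eq:tubes}
\alpha_2\{\x_2\in\ell^t:(\x_1,\x_2)\in W\}\lesssim t^s
\end{equation}
for all $\x_1$, all lines $\ell\ni\x_1$ and all $t>0$. The same bound holds with the roles of the classes exchanged.
\end{lemma}

\begin{IEEEproof}
The case $s=0$ is trivial. Otherwise let $k=\lceil\kappa\rceil\le n-1$. The statement becomes stronger as $s$ grows, so we may assume $k-1<s<s'<\kappa$.

The set of points at which the upper $s'$-density of $\nu_i$ is infinite has Hausdorff dimension at most $s'$~\cite[Theorem~6.9]{Mattila}, so it is $\nu_i$-null by (A). Hence every Borel set of positive $\nu_i$-measure contains a compact set on which $\nu_i$ restricts to a nonzero $s'$-Frostman measure.

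\emph{Case 1: some $k$-plane $\Pi$ has positive mass under one of the classes.} Since $k<n$, the classes are not both carried by $\Pi$. It follows that, after exchanging the labels if necessary, $\nu_1(\Pi)>0$ and $\nu_2(\R^N\setminus\Pi)>0$. Take $s'$-Frostman restrictions $\alpha_1$ and $\alpha_2$ to compact subsets of these two sets. We use Kaufman's energy method~\cite{Kaufman}.

Let $\Delta$ denote twice the area of the triangle spanned by three points. Three points of a fixed bounded set that lie in a tube $\ell^t$ have $\Delta\lesssim t$. If $\x_1,\z_1\in\operatorname{supp}\alpha_1$ and $\x_2\in\operatorname{supp}\alpha_2$, then
\[
\Delta(\x_1,\z_1,\x_2)\ge\dist(\x_2,\Pi)\,|\x_1-\z_1|\gtrsim|\x_1-\z_1|.
\]
So, for every line $\ell$ through $\x_2$, the set $\ell^t\cap\operatorname{supp}\alpha_1$ has diameter $\lesssim t$, and $\alpha_1(\ell^t)\lesssim t^{s'}$. This proves the exchanged form of \eqref{eq:tubes}. It also gives $\int\dist(\x_1,\ell)^{-s}d\alpha_1(\x_1)\lesssim1$ for these lines. Put
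\[
U(\x_1,\x_2)=\int\Delta(\x_1,\x_2,\z_2)^{-s}\,d\alpha_2(\z_2).
\]
Writing the area as base times height, we obtain
\[
\iint U\,d\alpha_1d\alpha_2\lesssim\iint|\x_2-\z_2|^{-s}\,d\alpha_2d\alpha_2<\infty.
\]
Take $W=\{U\le b\}$, with $b$ so large that $W$ has positive measure. If $\x_1\in\ell$ and some $\x_2\in\ell^t$ has $(\x_1,\x_2)\in W$, then $b\ge U(\x_1,\x_2)\gtrsim t^{-s}\alpha_2(\ell^t)$. This proves \eqref{eq:tubes}.

\emph{Case 2: both classes vanish on every $k$-plane.} Take $s'$-Frostman restrictions. They have no atoms, so we can restrict them further to small balls around two distinct points. After a translation and a rescaling they satisfy the standing hypotheses of Ren's theorem. Choose $b\ge b_0$ such that, for both orders of the classes, $A/b$ is less than one third of the mass of $\alpha_1\times\alpha_2$.

The $k$-planes that meet a closed ball form a compact set, and each of them is null. Therefore $\sup_\Pi(\alpha_1+\alpha_2)(\Pi^{t_0})\to0$ as $t_0\to0$. Fix $t_0$ so that this supremum is below $1/b$. Apply the theorem in both orders, and let $W$ be the complement of the two exceptional sets.
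\end{IEEEproof}

For smooth classes, Case 2 is elementary. Here $k=\kappa$, and almost every pair $(\x_1,\x_2)$ has $\x_1-\x_2$ outside the tangent space of each class with $\rho_i=k$. Take small multiples of volume on patches around such a pair. A tube of radius $t$ through a point of one patch meets the other in volume $O(t^k)$: by transversality if $\rho_i=k$, and because the volume is $O(t^{\rho_i-1})$ otherwise.

\subsection{The Converse}

Lemma~\ref{lem:basic} gives $P_{av}(\sigma)\ge\Pr(\|\Ph\|\le1)P_{id}(\sigma)$, so $d_{av}\le d_{id}$.

Let $s=0$ or $0<s<\min\{\kappa,M\}$, and take $\alpha_1,\alpha_2,W$ from Lemma~\ref{lem:tubes}. Consider any screen for the source $(\alpha_1,\alpha_2)$, with $\sigma\le1$. The supports are bounded. So a cone $K=K_\sigma(\bu,\theta)$ can contain a difference $\x_2-\x_1$ only if $\theta\gtrsim\sigma$, and then $\x_2$ is within $O(\theta)$ of the line $\x_1+\R\bu$. By \eqref{eq:tubes},
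\[
\alpha_2\{\x_2:(\x_1,\x_2)\in W,\ \x_2-\x_1\in K\}\lesssim\theta^s\lesssim\sigma^{s-M}\theta^M,
\]
and likewise with the classes exchanged.

Every pair in $W$ is covered from one side. Summing over cones and integrating over cells shows that the cost of the screen is $\gtrsim\sigma^{M-s}(\alpha_1\times\alpha_2)(W)$. Apply \eqref{eq:low} to this bounded source and use Lemma~\ref{lem:basic}(a). For small $\sigma$ we obtain
\[
P_{av}(\sigma)\gtrsim\frac{\sigma^{M-s}}{\log(1/\sigma)}.
\]
Letting $s\uparrow\min\{\kappa,M\}$, or keeping $s=0$ if $\kappa=0$, completes the proof of \eqref{eq:formula}. Both lower bounds on $P_{av}$ hold for all small $\sigma$, so they also control the upper limit in \eqref{eq:div}. This gives the last assertion. \hfill\IEEEQED

\section{Proof of Theorem~\ref{th:as}}

Condition (A) holds for smooth classes. By \eqref{eq:sandwich}, Theorem~\ref{th:formula} and $\kappa\le\rho$, the order $d(\Ph)$ lies almost surely between the right side of \eqref{eq:as} and $d_{id}$.

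\subsection{Matrices That Create a Collision}

Let $k=\min\{M,\rho\}$. It suffices to prove $P_{err}(\Ph,\sigma)\gtrsim\sigma^{M-k}$ for almost every $\Ph\in\mathcal E$. The set
\[
Z=\{(\Ph,\x_1,\x_2):\ \x_i\in V_i,\ \x_1\ne\x_2,\ \Ph(\x_1-\x_2)=\mathbf 0\}
\]
is a smooth vector bundle over the pairs of distinct points. Write $T_i$ for the tangent space of $V_i$ at $\x_i$. Differentiating the constraint shows that the projection $(\Ph,\x_1,\x_2)\mapsto\Ph$ is a submersion exactly on the open set $Z^*\subset Z$ where
\begin{equation}\label{eq:trans}
\Ph(T_1+T_2)=\R^M.
\end{equation}
By Sard's theorem, the fiber over almost every $\Ph$ lies in $Z^*$.

We claim that almost every point of $Z^*$ also satisfies
\begin{equation}\label{eq:rank}
\dim\Ph T_i=\min\{M,\rho_i\}\ge k,\qquad i=1,2.
\end{equation}
Take $i=1$; the argument for $i=2$ is the same. There are three kinds of pairs $(\x_1,\x_2)$.
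\begin{itemize}
\item If $\x_1-\x_2\notin T_1$, the constraint leaves $\Ph$ unrestricted on $T_1$. So almost every admissible $\Ph$ has full rank there.
\item If $T_2\subset T_1$, then \eqref{eq:trans} gives $\Ph T_1=\R^M$.
\item The remaining pairs have $\x_2\in\x_1+T_1$ and $T_2\not\subset T_1$. Choose a linear functional that vanishes on $T_1$ but not on $T_2$. For fixed $\x_1$, it confines these points $\x_2$ locally to a hypersurface of $V_2$. So these pairs form a null set.
\end{itemize}
This proves the claim. By Fubini's theorem in submersion charts, almost every $\Ph\in\mathcal E$ therefore has a collision that satisfies both \eqref{eq:trans} and \eqref{eq:rank}.

Fix such a matrix and collision. Let $\alpha_i\le\nu_i$ be a positive multiple of volume on a small patch of $V_i$ around $\x_i$. Let $\tilde p_i\le p_i$ be the corresponding density of $\y$. By \eqref{eq:rank}, some $k$ coordinates of $\Ph\x$ extend to a chart of the patch. Hence $\alpha_i\{\x:|\Ph\x-\y|\le t\}\lesssim t^k$ uniformly in $\y$ and $t$, which gives $\tilde p_i\lesssim\sigma^{k-M}$.

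By \eqref{eq:trans}, the map $(\z_1,\z_2)\mapsto\Ph(\z_1-\z_2)$ is a submersion at the collision, where it vanishes. So, for small $\sigma$,
\[
\int\tilde p_1\tilde p_2\gtrsim\sigma^{-M}(\alpha_1\times\alpha_2)\{|\Ph(\z_1-\z_2)|\le\sigma\}\gtrsim1.
\]
It follows that
\[
P_{err}(\Ph,\sigma)\ge\int\frac{\tilde p_1\tilde p_2}{\max\{\tilde p_1,\tilde p_2\}}\gtrsim\sigma^{M-k}.
\]

\subsection{Matrices That Create No Collision}

If the $V_i$ are semialgebraic, so is $\mathcal E$. Then $\overline{\mathcal E}\setminus\mathcal E$ has dimension less than $MN$~\cite[Sec.~2.8]{BCR} and is null. We may therefore assume $\Ph\notin\overline{\mathcal E}$.

There is $c>0$ such that $|\Ph(\x_1-\x_2)|\ge c|\x_1-\x_2|$ for all $\x_i\in V_i$. Otherwise there would be directions $\bu_j$ of such differences with $\Ph\bu_j\to\mathbf 0$, and the matrices $\Ph(\I-\bu_j\bu_j^T)\in\mathcal E$ would converge to $\Ph$.

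Take $\lambda=\log(1/\sigma)$ and a grid of side $t=2\lambda\sigma/c$. For every pair $Q_1\sim Q_2$, delete whichever of $V_1\cap Q_1$ and $V_2\cap Q_2$ has the smaller mass. The remaining signals of different classes are at distance at least $t$. Lemma~\ref{lem:basic}(c) and (d) give
\[
P_{err}(\Ph,\sigma)\lesssim P_{id}(2\lambda\sigma/c)+e^{-\lambda^2/4}.
\]
The last term decays faster than every power of $\sigma$, so $d(\Ph)\ge d_{id}$. \hfill\IEEEQED

\end{document}
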